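# A TRADE-OFF BETWEEN WEAK SLOPES AND WEAK CURVATURE FOR MARGINAL CONVEX PENALTIES IN PARTIALLY LINEAR ADDITIVE MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Penalized least squares can sort the components of an additive model into zero, linear and nonlinear ones. We ask how weak the linear components (size $\rho_L$) and the departures from linearity (size $\rho_N$) may be at the same time. We assume Gaussian errors of known variance, a bounded number of nonzero components of known smoothness $d\ge3/2$, and weak pairwise dependence among the $p$ covariates. Call a penalty marginal if it depends on the data only through the marginal empirical distributions of the covariates. At any fixed positive level of such dependence, some marginal convex penalty succeeds if and only if $n\min(\rho_L,\rho_N)^2\gtrsim\rho_N^{-1/d}+\log p$. Necessity is proved for $\rho_N\le n^{-1/4}$ and splines with at most $\sqrt n/\log^2n$ knots. Sensitivity to curvature is therefore paid for in sensitivity to slopes. The conflict can be avoided: a convex penalty that uses the joint design attains both minimax thresholds, for $\log p$ up to a small multiple of $n$.

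**Key words and phrases:** Convex penalty, minimax separation, polynomial splines, shrinkage bias, structure identification.

## 1. Introduction

Suppose that $n$ independent copies of $(Y,X)$ are observed from the additive model

$$Y=\mu+\sum_{j=1}^pf_j(X_j)+\epsilon,\tag{1.1}$$

in which most of the $f_j$ vanish and some of the others are linear. Lian, Liang, and Ruppert (2015) find out which are which by adding two penalties to a spline least squares criterion. A penalty on $f_j$ produces the zeros, and a penalty on $f_j''$ produces the straight lines. Their theory treats components whose strength stays fixed as $n$ grows.

With one penalty for each decision, one might expect that the two sensitivities can be set separately. A slope is a single parameter, so it should be detectable at size $\sqrt{\log p/n}$ however finely we also search for curvature. We ask whether this is true, for these two penalties or for any others.

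The answer depends on what the penalty knows about the design. Let $\rho_L$ be the smallest size of a linear component, and $\rho_N$ the smallest distance of a nonlinear component from linearity. At smoothness $d$, about $K=\rho_N^{-1/d}$ basis functions are needed to see such a departure. Under the conditions of Section 2.2 (Gaussian errors, bounded sparsity, $d\ge3/2$, and a small positive bound on pairwise dependence), the required sample size is of order

$$\frac{K+\log p}{\min(\rho_L,\rho_N)^2}\tag{1.2}$$

for the best convex penalty that sees only the marginal distributions of the covariates. The lower bound here assumes $\rho_N\le n^{-1/4}$ and at most $\sqrt n/\log^2n$ knots. For the best procedure of any kind, the order is

$$\frac{\log p}{\rho_L^2}+\frac{\sqrt{K\log p}+\log p}{\rho_N^2}.\tag{1.3}$$

In (1.2) a slope is charged for $K$ parameters that it does not have. We construct a marginal penalty that attains (1.2), and a convex penalty, built from the joint design, that attains (1.3). The lower bound does not cover weights or tuning parameters computed from the responses, such as the adaptive weights of Lian, Liang, and Ruppert (2015).

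Section 2.1 reviews earlier work and Section 2.2 fixes the setting. Section 2.3 treats marginal penalties and Section 2.4 the penalty based on the joint design. Section 3 works out an example, and Section 4 discusses the limits of the results. All proofs are in the Appendix.

## 2. Separation by Penalized Polynomial Splines

### 2.1. Related work

Penalties that distinguish linear from nonlinear components were also proposed by Zhang, Cheng, and Liu (2011), Huang, Wei, and Ma (2012) and Lou et al. (2016). Li, Wang, and Nettleton (2019) proved consistency of a triple penalization in ultra-high dimensions, for signals bounded away from zero.

The smallest additive components that can be selected are known in the Gaussian white noise model, where different components do not interfere (Ingster and Stepanova (2014); Butucea and Stepanova (2017)). Kotekal and Gao (2023) treat detection. The rate (1.3) is the one those papers lead one to expect, and Proposition 1 below is a routine regression version of their lower bounds. Our contribution is the limit (1.2) and the two convex estimators.

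The closest idea to our lower bound is in Bellec (2018), who bounds the prediction error of seminorm-penalized estimators from below by a noise barrier and a large signal bias. That shrinkage bias passes to correlated covariates is familiar from partial splines (Rice (1986)), from irrepresentable conditions (Zhao and Yu (2006); Bach (2008)), and from false discoveries on the lasso path (Su, Bogdan, and Candès (2017)). Zhang, Wainwright, and Jordan (2017) and Celentano and Montanari (2022) bound the risk of whole classes of penalties in linear models. We are not aware of an earlier bound that ties the two thresholds together.

Our upper bounds use a regularized oracle estimator, as in Lian, Liang, and Ruppert (2015), with the dual certificate argument of Wainwright (2009). The penalty of Section 2.4 is a latent group norm (Obozinski, Jacob, and Vert (2011)). The trace lasso of Grave, Obozinski, and Bach (2011) is an earlier penalty that depends on the joint design.

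### 2.2. Setting and estimation procedure

Let $\epsilon\sim N(0,1)$ be independent of $X\in[0,1]^p$, let $Ef_j(X_j)=0$, and let $2\le p\le e^n$. Write $\|f\|$ for the $L_2[0,1]$ distance of $f$ from the constants. Fix $d\ge3/2$ and an integer $s\ge2$. For $\rho_L,\rho_N\in(0,1]$ and $0\le\eta\le1/(64s)$, let $\Theta=\Theta(\rho_L,\rho_N,\eta)$ consist of the models (1.1) that satisfy the following conditions.

**(c1)** Each $X_j$ has a density $\pi_j$ with values in $[1/2,2]$. Each pair of distinct covariates has a density $\pi_{jk}$ with $\iint(\pi_{jk}-\pi_j\pi_k)^2/(\pi_j\pi_k)\le\eta^2$.

**(c2)** At most $s$ components are nonzero. The derivative of $f_j$ of order $\lceil d\rceil-1$ is Hölder with exponent $d-\lceil d\rceil+1$ and constant 1.

**(c3)** Each nonzero $f_j$ is either linear with $\|f_j\|\ge\rho_L$, or at $L_2[0,1]$ distance at least $\rho_N$ from all functions $a+bx$.

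A procedure *separates* $\Theta$ if, in every model of $\Theta$, it labels all $p$ components correctly as zero, linear or nonlinear with probability at least 0.99.

Fix a spline order $q\ge\max(d,3)$, and let $S_m$ be the splines of order $q$ on $m$ equal subintervals. Constants $c,C>0$ depend only on $d,s,q$ and may change between occurrences. Three rates appear:

$$r_L=\sqrt{\frac{\log p}{n}},\qquad r_N=\max\Big\{r_L,\Big(\frac{\sqrt{\log p}}{n}\Big)^{\frac{2d}{4d+1}}\Big\},\qquad r_E=\max\big\{r_L,\,n^{-\frac d{2d+1}}\big\}.$$

The last is the usual estimation rate for sparse additive models (Raskutti, Wainwright, and Yu (2012)). The second term in $r_N$ is a weighted geometric mean of the two terms in $r_E$, so $r_L\le r_N\le r_E$.

**Proposition 1.** *If any procedure separates $\Theta$, then $\rho_L\ge cr_L$ and $\rho_N\ge cr_N$.*

For a function $g$ of the $j$th covariate, put $\mathbf g=(g(X_{1j}),\dots,g(X_{nj}))^T$. Let $V_j\subset\mathbb R^n$ consist of the centered versions of these vectors for $g\in S_m$, and let $\Pi_j$ be the orthogonal projector onto $V_j$. The Euclidean norm is $|\cdot|$. Identifying splines that differ by a constant, we consider

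$$(\hat f_1,\dots,\hat f_p)\in\arg\min_{g_1,\dots,g_p\in S_m}\ \frac12\Big|\mathbf Y-\sum_{j=1}^ph_j\Big|^2+\Omega(g_1,\dots,g_p),\qquad h_j=\Pi_j\mathbf g_j,\tag{2.1}$$

and label $f_j$ according to whether $\hat f_j$ is zero, linear or nonlinear. A *convex penalty* is a lower semicontinuous convex function $\Omega$ with values in $(-\infty,\infty]$ and $\Omega(0)<\infty$. It is *marginal* if it depends on the data only through the $p$ separately sorted columns of the design.

A marginal penalty need not be a sum over covariates, and it may be tuned with full knowledge of $n,p,d,s,\rho_L,\rho_N$ and $\eta$. Integrals of derivatives, total variations and empirical norms of single components are all allowed. With nonrandom weights and tuning parameters, the class contains the double penalty of Lian, Liang, and Ruppert (2015). It also contains the spline versions of the penalties of Meier, van de Geer, and Bühlmann (2009), Zhang, Cheng, and Liu (2011) and Lou et al. (2016).

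### 2.3. Thresholds for marginal penalties

**Theorem 1** (Lower bound)**.** *Let $n\ge C$, $m\le\sqrt n/\log^2n$ and $\rho_N\le n^{-1/4}$. If (2.1) with a marginal convex penalty separates $\Theta(\rho_L,\rho_N,\eta)$, then*

$$\min(\rho_L,\rho_N)\ge c\,\eta\,\min\big\{n^{-d/(2d+1)},\ (n\rho_N^{1/d})^{-1/2}\big\}.\tag{2.2}$$

The proof has three parts. A convex penalty that removes pure noise leaves a bias of order $\sqrt{K/n}$ in a typical component with $K$ wiggles. This bias passes to a dependent null covariate, where the penalty has to tolerate it. A marginal penalty cannot tell the bias from a true effect of an independent covariate, and so it discards that effect as well. The proof uses only which components are estimated as zero, so (2.2) also holds for variable selection alone.

To attain the bound we must remove noise at all resolutions, while shrinking a nonlinear component only at the coarsest one. Let $k(\rho)$ be the smallest power of two that is at least $A\rho^{-1/d}$, where $A=A(d,s,q)\ge1$ is a sufficiently large constant. Put

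$$\rho=\min(\rho_L,\rho_N),\qquad K=k(\rho_N),\qquad m=k(\rho)=2^JK,\qquad\lambda=2^{-d}\sqrt n\,\rho/10 .$$

Orthogonalize the chain $\{\text{linear functions}\}\subset S_K\subset S_{2K}\subset\dots\subset S_m$ at the observed values of $X_j$. This splits $\Pi_j$ into orthogonal projectors $L_j+Q_{j0}+\dots+Q_{jJ}$. Define the marginal convex penalty

$$\Omega=\lambda\sum_{j=1}^p\Big\{|L_jh_j|+\max_{0\le l\le J}2^l|Q_{jl}h_j|\Big\}.\tag{2.3}$$

When the maximum is attained only at $l=0$, the finer levels are not shrunk at all.

**Theorem 2** (Attainment)**.** *If*

$$n\min(\rho_L,\rho_N)^2\ge C(\rho_N^{-1/d}+\log p),\tag{2.4}$$

*then in every model of $\Theta$, with probability at least $1-0.02/p$, the solution of (2.1) with penalty (2.3) is unique and labels all components correctly.*

**Corollary 1.** *Fix $\eta\in(0,1/(64s)]$, and let $n\ge C$ and $\rho_N\le n^{-1/4}$. Among marginal convex penalties with $m\le\sqrt n/\log^2n$, condition (2.4) is sufficient for one of them to separate $\Theta$. With a smaller constant, which depends also on $\eta$, it is necessary.*

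### 2.4. A penalty based on the joint design

The bias of one component disturbs the others only in the directions that other covariates can imitate. By (c1) these directions carry little noise, so they need little shrinkage.

Take $m=k(r_L)$ and $\tau=6\sqrt{\log p}$. Orthogonalizing the chain $\{\text{linear functions}\}\subset S_{k(r_E)}\subset S_{k(r_N)}\subset S_m$ gives $\Pi_j=G_{j0}+G_{j1}+G_{j2}+G_{j3}$. With $k_{jl}$ the rank of $G_{jl}$, let

$$\mathcal C_{jl}=\Big\{a\in\operatorname{range}(G_{jl}):\ |a|\le\sqrt{k_{jl}}+5\tau,\quad\max_{k\ne j}|\Pi_ka|\le\frac\tau{4s}\Big\},\tag{2.5}$$

$$\Omega=\sum_{j=1}^p\sum_{l=0}^3\ \max_{a\in\mathcal C_{jl}}a^Th_j .\tag{2.6}$$

Without the second constraint in (2.5), this is a group lasso and is marginal. With it, (2.1) is still a single second-order cone program. It needs no initial estimator and no knowledge of $\rho_L$ or $\rho_N$.

**Theorem 3** (Minimax separation)**.** *Let $\log p\le cn$, $\rho_L\ge Cr_L$ and $\rho_N\ge Cr_N$. In every model of $\Theta$, with probability at least $1-0.02/p$, the solution of (2.1) with penalty (2.6) is unique, labels all components correctly, and satisfies*

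$$\|\hat f_j-f_j\|\le Cr_L\ \text{ for linear }f_j,\qquad\|\hat f_j-f_j\|\le Cr_E\ \text{ for nonlinear }f_j.$$

*If $\eta\le cr_L/r_E$, the same holds with the second constraint in (2.5) deleted.*

By Proposition 1, neither threshold can be improved in order. We also obtain the level of dependence at which the joint design becomes necessary.

**Corollary 2.** *Fix a sufficiently large constant $M$, let $n$ be large, and let $\log p\le c_Mn$. Some marginal convex penalty with $m\le\sqrt n/\log^2n$ separates $\Theta(Mr_L,Mr_N,\eta)$ if $\eta\le cr_L/r_E$, and none does if $\eta\ge C_Mr_L/r_E$. Here $c_M$ and $C_M$ may depend on $M$.*

## 3. A Worked Example

Take $d=2$, let $p$ grow as a power of $n$, and fix a small $\eta>0$. A marginal convex penalty needs $\rho_N\gtrsim n^{-2/5}$ and $\rho_L\gtrsim n^{-1/2}\rho_N^{-1/4}$. Table 1 lists some values.

Table 1. Smallest order of $\rho_L$ that permits separation when $d=2$. The entries follow from Theorems 1–3 and Proposition 1, with logarithmic factors omitted.

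| $\rho_N$ | Best marginal convex penalty | Penalty (2.6) |
|---|---|---|
| $n^{-4/9}$ | no $\rho_L$ suffices | $n^{-1/2}$ |
| $n^{-2/5}$ | $n^{-2/5}$ | $n^{-1/2}$ |
| $n^{-1/3}$ | $n^{-5/12}$ | $n^{-1/2}$ |
| $n^{-1/4}$ | $n^{-7/16}$ | $n^{-1/2}$ |

In the second row, the marginal penalty is as sensitive to curvature as it can be, and a linear component is then no easier to find than a nonparametric one. By Corollary 2, marginal penalties stop being optimal once $\eta$ exceeds the order $n^{-1/10}\sqrt{\log n}$.

## 4. Conclusion and Discussion

For marginal convex penalties, the decisions "zero or not" and "linear or not" cannot be tuned separately. Corollary 1 gives the rate of exchange between them, and Theorem 3 shows that using the joint design removes it without giving up convexity.

Theorem 1 leaves out nonconvex penalties, response-dependent tuning, the range $\rho_N>n^{-1/4}$, and larger spline spaces. Its least favorable densities are uniformly close to 1, but they oscillate. If they must also be Hölder with exponent $\beta<1/2$ and a fixed constant, the proof applies with $\zeta_0$ multiplied by a constant times $K^{-\beta}$, for $K$ as in (A.3). It then gives $n\min(\rho_L,\rho_N)^2\gtrsim\eta^2K^{1-2\beta}$. We do not know whether this is sharp.

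The upper bounds require weak dependence and use $d$, $s$ and the error variance. Their constants are not meant for practice, and we have not studied the estimators numerically.

## Appendix: Proofs

### A.1. Standard results

We use two properties of splines (de Boor (2001)). For $f$ as in (c2), some $g\in S_k$ has $\sup|f-g|\le Ck^{-d}$. Every $g\in S_k$ satisfies $\sup g^2\le Ck\int g^2$, so an orthonormal system $\phi$ in $S_k$ has $|\phi(x)|^2\le Ck$.

For a fixed matrix $M$ and $t>0$, Gaussian concentration and Lemma 1 of Laurent and Massart (2000) give

$$P(|M\boldsymbol\epsilon|>\|M\|_F+t\|M\|_{op})\le e^{-t^2/2},\qquad P(\chi_k^2<k-2t\sqrt k)\le e^{-t^2}.\tag{A.1}$$

Write $P_n$ for the sample mean. If $\Phi\in\mathbb R^k$ has $|\Phi|^2\le b$ and $\|E\Phi\Phi^T\|_{op}\le\sigma$, the matrix Bernstein inequality (Tropp (2012)) gives

$$P(\|P_n\Phi\Phi^T-E\Phi\Phi^T\|_{op}>t)\le2k\exp\{-nt^2/(2b\sigma+2bt)\}.\tag{A.2}$$

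By Talagrand (1996), a random vector $y$ can be coupled with $y'\sim N(0,I)$ so that $E|y-y'|^2$ is at most twice the Kullback–Leibler divergence of the law of $y$ from $N(0,I)$. We bound this divergence by the logarithm of the second moment of the likelihood ratio.

Fix a nonzero smooth function $\psi$ with compact support in $(0,1)$, $|\psi|\le1$ and $\int\psi=\int x\psi=0$. Put $c_\psi=\|\psi\|$. For $\omega\in\{-1,1\}^K$, let

$$u(x)=\sum_{k=1}^K\omega_k\psi(Kx-k+1).$$

Then $|u|\le1$, $\|u\|=c_\psi$, and $u$ is orthogonal to all functions $a+bx$. There is a constant $C_\psi\ge1$ such that $\theta u$ has the smoothness in (c2) whenever $0\le C_\psi\theta K^d\le1$.

### A.2. Proof of Proposition 1

Take independent uniform covariates. Let $P_0$ be the law of the data when all components vanish. Let $P_j$ be the law when only $f_j$ is nonzero, with $f_j$ drawn from a prior on admissible functions that is the same for all $j$.

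The events "only $j$ is declared nonzero" are disjoint. One of them has $P_0$-probability at most $0.01/p$ and $P_j$-probability at least 0.99. Hence $KL(P_j,P_0)\ge0.99\log(100p)-\log2\ge\frac12\log p$.

A linear $f_j$ with $\|f_j\|=\rho_L$ gives $n\rho_L^2\ge\log p$. Next take $f_j=\theta u$ with $\theta=\rho_N/c_\psi$ and $K=\lfloor(C_\psi\theta)^{-1/d}\rfloor$. We may assume $C_\psi\theta\le1$, because $r_N\le1$. A fixed $\omega$ gives $n\rho_N^2\ge\log p$, and so $K\le Cn$. For uniform $\omega$, with an independent copy $\omega'$, the second moment of the likelihood ratio is

$$E\Big(\int e^{\theta^2uu'}\Big)^n\le E\exp\Big(\frac{n\theta^2c_\psi^2\,\omega^T\omega'}K+n\theta^4\Big)\le\exp\Big(\frac{Cn^2\theta^4}K\Big).$$

Thus $n^2\rho_N^{4+1/d}\ge c\log p$. ∎

### A.3. Proof of Theorem 1

Assume $\eta>0$, and set

$$\theta=\max\{\rho_N/c_\psi,\ n^{-d/(2d+1)}\},\qquad K=\lfloor(C_\psi\theta)^{-1/d}\rfloor.\tag{A.3}$$

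Then $\sqrt{K/n}\le n^{-d/(2d+1)}\le\theta\le Cn^{-1/4}$. It suffices to show that $\min(\rho_L,\rho_N)\ge c\eta\sqrt{K/n}$. All $o(1)$ terms below are uniform in $p,\eta,\rho_L,\rho_N,m$ and the penalty.

Let $v(x)$ be either $2x-1$ or $6x^2-6x+1$. For $|\zeta|\le1/4$, define $P_{\zeta,t}$ as follows. Draw $\omega$ uniformly. Give $(X_1,X_2)$ the density $1+\zeta u(x_1)v(x_2)$, and let the other covariates be independent uniforms, independent of this pair. Set $f_1=\theta u$ and $f_2=tv$, and let $\mu$ and the other components be zero. If $t=0$ and $|\zeta|\le\eta$, the model is in $\Theta$ for every $\omega$.

**Step 1: the condition for $\hat f_2=0$.** Let $\phi$ be an orthonormal basis of the mean-zero splines in $S_m$, and let $\Phi=(1,\phi(X_1),u(X_1),\phi(X_2),v(X_2))$. Given $\omega$, we have $|\Phi|^2\le Cm$ and $\|E\Phi\Phi^T\|_{op}\le5$. By (A.2), the event

$$\mathcal E=\{\|P_n\Phi\Phi^T-E(\Phi\Phi^T\mid\omega)\|_{op}\le\gamma_n\},\qquad\gamma_n=C\sqrt{m\log n/n},$$

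has probability $1-o(1)$. The assumptions on $m$ and $\rho_N$ give $\sqrt m\gamma_n\to0$ and $\sqrt n\gamma_n\theta\to0$.

For $j=1,2$, center $\phi(X_{ij})$ by its sample mean and whiten it by its sample covariance, which is invertible outside an event of probability $o(1)$. After division by $\sqrt n$ this gives a matrix $B_j$ whose columns are an orthonormal basis of $V_j$. The correspondence between splines and coordinates in this basis depends only on the sorted $j$th column. Put $T=B_2^TB_1$. On $\mathcal E$ we have $\|T\|_F\le2|\zeta|+o(1)$.

In these coordinates let $\Omega_0(b_1,b_2)=\Omega(b_1,b_2,0,\dots,0)$, and define

$$z=B_1^T\mathbf Y,\qquad b=\arg\min_{b_1}\{\tfrac12|z-b_1|^2+\Omega_0(b_1,0)\},\qquad H(\mathbf Y)=B_1b.$$

Proximal maps of convex functions are 1-Lipschitz, so $H$ is 1-Lipschitz. Put

$$w=B_2^T\{\mathbf Y-H(\mathbf Y)\},\qquad D=\{w':(z-b,w')\in\partial\Omega_0(b,0)\}.$$

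The set $D$ is convex. On $\mathcal E$, the criterion restricted to the first two components is strictly convex, and its minimizer has $b_2=0$ exactly when $w\in D$. If $\hat f_3=\dots=\hat f_p=0$, then $(\hat f_1,\hat f_2)$ is this minimizer. Therefore, on $\mathcal E$,

$$\text{correct labels imply }w\in D\text{ if }t=0,\text{ and }w\notin D\text{ if }t\ne0.\tag{A.4}$$

Let $\Delta=\theta\mathbf u-H(\mathbf Y)$, $\ell=\mathbf u^T\Delta/n$ and $\bar v=B_2^T\mathbf v$. The triple $W=(\omega,\text{sorted columns},z)$ determines $D$, $\ell$, $\bar v$ and $|H(\mathbf Y)|$. This is where marginality is used.

**Step 2: the bias.** Put $a=c_\psi^2/60$, $\theta_0=a\sqrt{K/n}\le\theta$ and $\ell_0=c_\psi^2\theta_0/4$. We show that

$$P_{0,0}(\mathcal G)\ge0.97-o(1),\qquad\mathcal G=\{\ell\ge\ell_0,\ |H(\mathbf Y)|\le\sqrt n\theta\}.\tag{A.5}$$

The model with independent uniform covariates and no nonzero component is in $\Theta$. Hence $H(\boldsymbol\epsilon)=0$ with probability at least $0.99-o(1)$, and on this event $|H(\mathbf Y)|\le\theta|\mathbf u|\le\sqrt n\theta$.

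Let $y=\theta_0\mathbf u+\boldsymbol\epsilon$, and let $N_k$ count the $X_{i1}$ in the $k$th of $K$ equal intervals. The bumps in $u$ have disjoint supports. Given the design, the divergence of the law of $y$ from $N(0,I)$ is therefore at most

$$\sum_k\log\cosh(\theta_0^2N_k)\le\tfrac12\theta_0^4\sum_kN_k^2.$$

Also $E\sum_kN_k^2\le2n^2/K$. Talagrand's inequality gives a standard normal vector $y'$, independent of the design, with $E|y-y'|^2\le2a^4K$.

With probability at least $0.98-o(1)$, we have $H(y')=0$, $|y-y'|\le15a^2\sqrt K$ and $|\mathbf u|^2\ge nc_\psi^2/2$. In that case $|H(y)|\le15a\sqrt n\theta_0$, and

$$\mathbf u^T\{\theta_0\mathbf u-H(\theta_0\mathbf u+\boldsymbol\epsilon)\}/n\ge\theta_0(c_\psi^2/2-15a)=\ell_0.$$

Since $H$ is 1-Lipschitz, the function $x\mapsto\mathbf u^T\{x\mathbf u-H(x\mathbf u+\boldsymbol\epsilon)\}$ is nondecreasing. Increasing $x$ from $\theta_0$ to $\theta$ proves (A.5).

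**Step 3: the bias imitates a signal.** Let $\xi$ be a standard normal vector independent of $W$. Suppose that either $t=0$, or $\zeta=0$ and $0\le t\le n^{-d/(2d+1)}$. We claim that

$$\big|P_{\zeta,t}(\mathcal G,\ w\notin D)-P_{0,0}(\mathcal G,\ \xi+(\zeta\ell+t)\bar v\notin D)\big|\le C|\zeta|+o(1).\tag{A.6}$$

We first compare the laws of $W$. If $t=0$, then given $\omega$ and the sorted columns, $z\sim N(\theta B_1^T\mathbf u,I)$ whatever $\zeta$ is. Given $\omega$, the likelihood ratio of the sorted columns relative to $\zeta=0$ is

$$\frac1{n!}\sum_\sigma\prod_{i=1}^n\{1+\zeta u(X_{i1})v(X_{\sigma(i)2})\}=\sum_{k=0}^n\zeta^k\binom nk^{-1}e_k(\mathbf u)e_k(\mathbf v),$$

where $\sigma$ runs over permutations and $e_k$ is the $k$th elementary symmetric polynomial. This is the likelihood of a broken sample (Bai and Hsing (2005)). Under independence the terms are orthogonal, and $Ee_k(\mathbf u)^2$ and $Ee_k(\mathbf v)^2$ are at most $\binom nk$. The second moment is thus at most $1/(1-\zeta^2)$, and the total variation distance is at most $|\zeta|$.

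If instead $\zeta=0$, the only change is that the conditional mean of $z$ moves by $tB_1^T\mathbf v$. Its expected squared length is at most $Ct^2m=o(1)$. In both cases, the law of $W$ is within $|\zeta|+o(1)$ of its law under $P_{0,0}$.

Next condition on $\omega$, the design and $B_1^T\boldsymbol\epsilon$, which together determine $W$. Then

$$w\sim N(B_2^T\Delta+t\bar v+TB_1^T\boldsymbol\epsilon,\ I-TT^T).$$

On $\mathcal E\cap\mathcal G$, the vector $\Delta$ lists the values of a function $F(X_1)$ that is a combination of the coordinates of $\Phi$, with coefficient vector of length $O(\theta)$. Every unit vector in $V_2$ equals $n^{-1/2}(\mathbf g-\bar g\mathbf 1)$ for a mean-zero spline $g$ with $\|g\|\le2$ and sample mean $|\bar g|\le2\gamma_n$. With inner products in $L_2[0,1]$, the definition of $\mathcal E$ gives

$$\begin{aligned}P_n\{(g-\bar g)F\}&=\zeta\langle g,v\rangle\langle u,F\rangle+O(\gamma_n\theta),\\ \ell&=\langle u,F\rangle+O(\gamma_n\theta),\\ P_n\{(g-\bar g)v\}&=\langle g,v\rangle+O(\gamma_n),\end{aligned}$$

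uniformly in $g$ and $F$. Hence $|B_2^T\Delta-\zeta\ell\bar v|\le C\sqrt n\gamma_n\theta=o(1)$.

By Pinsker's inequality, on $\mathcal E\cap\mathcal G$ the conditional law of $w$ is within $|TB_1^T\boldsymbol\epsilon|+\|T\|_F^2+o(1)$ of $N((\zeta\ell+t)\bar v,I)$ in total variation. Given the design, $E|TB_1^T\boldsymbol\epsilon|\le\|T\|_F$. Taking expectations and then replacing the law of $W$ proves (A.6).

**Step 4: conclusion.** Let $\zeta_0=c_0\eta$ with $c_0$ a small constant, and let $t_0=\zeta_0\ell_0$. By (A.4) and (A.6), for each choice of sign,

$$P_{0,0}(\mathcal G,\ \xi\pm\zeta_0\ell\bar v\notin D)\le0.01+C\zeta_0+o(1).$$

On $\mathcal G$, the point $\xi+t_0\bar v$ lies on the segment joining $\xi-\zeta_0\ell\bar v$ to $\xi+\zeta_0\ell\bar v$. As $D$ is convex, this point is outside $D$ only if an endpoint is. Applying (A.6) again, with (A.5) and the comparison of the laws of $W$, we get

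$$P_{0,t_0}(w\notin D)\le0.05+C\zeta_0+o(1)<1/2.$$

By (A.4), for some $\omega$ the model with $\zeta=0$ and $f_2=t_0v$ is labeled correctly with probability less than 0.99, and so is not in $\Theta$. For large $n$, the only condition it can violate is (c3) for $f_2$. The linear $v$ gives $\rho_L>t_0/\sqrt3$, and the quadratic $v$ gives $\rho_N>t_0/\sqrt5$. Since $t_0=c\eta\sqrt{K/n}$, the theorem follows. ∎

### A.4. Preparation for the upper bounds

**Lemma 1.** *Let $\kappa=C_1m\sqrt{\log p/n}$ for a large constant $C_1$. If $\kappa\le1/4$, then with probability at least $1-0.01/p$, for all $j\ne k$ and $g\in S_m$,*

$$\tfrac12\sqrt n\|g\|\le|\Pi_j\mathbf g|\le2\sqrt n\|g\|,\qquad\|\Pi_j\Pi_k\|_F\le\tfrac43(\eta+\kappa).$$

**Proof.** Let $\phi_j$ span $S_m$ modulo constants, with mean zero and identity covariance under $\pi_j$. Then $|\phi_j|^2\le Cm$. Let $\Gamma_{jk}$ and $\hat\Gamma_{jk}$ be the population and sample covariances of $\phi_j(X_j)$ and $\phi_k(X_k)$. Bessel's inequality and (c1) give $\|\Gamma_{jk}\|_F\le\eta$ for $j\ne k$.

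The variable $\|P_n\phi_j\phi_k^T-\Gamma_{jk}\|_F$ has mean at most $Cm/\sqrt n$, and one observation changes it by at most $Cm/n$. Apply the bounded differences inequality to it and to $|P_n\phi_j|$. A union bound gives $\|\hat\Gamma_{jk}-\Gamma_{jk}\|_F\le\kappa$ for all $j,k$, with the stated probability.

The first claim follows from the case $j=k$ and the bounds on $\pi_j$. The second follows from $\|\Pi_j\Pi_k\|_F=\|\hat\Gamma_{jj}^{-1/2}\hat\Gamma_{jk}\hat\Gamma_{kk}^{-1/2}\|_F$. ∎

Put $\delta=1/(32s)$. In both proofs below we have $\kappa\le\delta/4$, and we condition on a design for which Lemma 1 holds. Thus $\|\Pi_j\Pi_k\|_F\le\delta$ for $j\ne k$.

Every $f_j$ is uniformly within $\alpha\rho$ of a spline in $S_{k(\rho)}$, where $\alpha=CA^{-d}$. Choose $A$ so that $s\alpha\le2^{-d}/1000$. Suppose that $f_j$ is nonlinear, $\rho\le\rho_N$ and $k(\rho)\le m$. Let $Q$ project onto the part of the evaluated space $S_{k(\rho)}$ that is orthogonal to the constant and linear functions. Applying Lemma 1 to the approximating spline, minus any linear function, gives

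$$|Q\mathbf f_j|\ge\sqrt n\rho_N\{(1-\alpha)/2-\alpha\}\ge\sqrt n\rho_N/3.\tag{A.7}$$

Consider a candidate fit $\hat h$ with $\hat h_j=0$ whenever $f_j=0$. Put $R=\mathbf Y-\sum_j\hat h_j$ and $\Delta_j=\Pi_j\mathbf f_j-\hat h_j$. Then

$$\Pi_jR=\Delta_j+\Pi_j\boldsymbol\epsilon+\nu_j,\qquad\nu_j=\Pi_j\sum_{k\ne j}(\mathbf f_k-\hat h_k).\tag{A.8}$$

If $m=k(\rho)$, then

$$N:=\max_j|\nu_j|\le s\alpha\sqrt n\rho+s\max_{k\ne j}|\Pi_k\Delta_j|.\tag{A.9}$$

Both penalties are sums of norms over blocks. We construct a fit that is optimal on a set of active blocks and zero on the others. We then check that, on each inactive block, the projection of $R$ is interior to the dual unit ball. This makes the fit a solution of (2.1). All solutions have the same residual, so all vanish on the inactive blocks. Since $s\delta<1$, any $s$ of the spaces $V_j$ are linearly independent, and the solution is unique.

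### A.5. Proof of Theorem 2

We have $m\le2A\rho^{-1/d}$ and $\rho\le1$. If the constant in (2.4) is large, then $\kappa\le\delta/4$, and both $\tau=6\sqrt{\log p}$ and $\sqrt{K+q}$ are at most $\lambda/100$.

Let $U_j$ equal $0$, $L_j$ or $\Pi_j$ according as $f_j$ is zero, linear or nonlinear. The rank of $Q_{jl}$ is at most $2^l(K+q)$. Apply (A.1), with $t=2^{l/2}\tau$ for $Q_{jl}$ and $t=\tau$ otherwise. With probability at least $1-0.01/p$, for all $l$ and $j\ne k$,

$$|L_j\boldsymbol\epsilon|\le\lambda/50,\qquad|Q_{jl}\boldsymbol\epsilon|\le2^{l/2}\lambda/50,\qquad|\Pi_kU_j\boldsymbol\epsilon|\le2\delta\tau.$$

Let $\hat h$ minimize

$$\tfrac12\Big|\mathbf Y-\sum_jh_j\Big|^2+\lambda\sum_j(|L_jh_j|+|Q_{j0}h_j|)\quad\text{over }h_j\in\operatorname{range}(U_j).$$

Its optimality conditions give $|L_jR|\le\lambda$ for nonzero $f_j$. For nonlinear $f_j$ they also give $|Q_{j0}R|\le\lambda$ and $Q_{jl}R=0$ for $l\ge1$. Thus $|U_jR|\le2\lambda$.

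By (A.8), $\Delta_j=U_j(R-\boldsymbol\epsilon-\nu_j)$, so $|\Pi_k\Delta_j|\le\delta(2\lambda+2\tau+N)$. Then (A.9) gives

$$N\le\lambda/100+(2.02\lambda+N)/32,\qquad\text{and hence }N\le\lambda/10.$$

For a zero component, (A.8) now gives $|L_jR|<\lambda$. For a zero or linear component it gives

$$\sum_l2^{-l}|Q_{jl}R|\le\lambda\sum_{l\ge0}\Big(\frac{2^{-l/2}}{50}+\frac{2^{-l}}{10}\Big)<\lambda.$$

These are the strict dual inequalities for the inactive blocks of (2.3). For a linear component, $|\Delta_j|\le2\lambda<\sqrt n\rho_L/2\le|\Pi_j\mathbf f_j|$, so $\hat h_j\ne0$.

Now let $f_j$ be nonlinear. We have $|Q_{j0}\Delta_j|\le2\lambda\le\sqrt n\rho_N/10$, so (A.7) gives

$$|Q_{j0}\hat h_j|>\sqrt n\rho_N/5.$$

For $l\ge1$, approximation from $S_{2^{l-1}K}$ gives $2^l|Q_{jl}\mathbf f_j|\le2\alpha\sqrt n\rho_N$. Since $d\ge3/2$ and $2^J\le2(\rho_N/\rho)^{1/d}$,

$$2^l|Q_{jl}\Delta_j|\le2^{3l/2}\lambda\le2^{Jd}\lambda\le\sqrt n\rho_N/10.$$

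Hence $2^l|Q_{jl}\hat h_j|<\sqrt n\rho_N/5$. The maximum in (2.3) is thus attained only at $l=0$, and this remains true near $\hat h_j$. So $\hat h$ satisfies the optimality conditions for (2.3) on the active blocks too. It is the unique solution, and its labels are correct. ∎

### A.6. Proof of Theorem 3

Here $\kappa\le Cr_L^{1-1/d}\le\delta/4$, and the first term in (A.9) is at most $\tau$. Write $G$, $\mathcal C$ and $k_G$ for the projector, the set (2.5) and the rank of a block $(j,l)$, and put $b=G\mathbf f_j$. By (A.1) and the normal tail bound, with probability at least $1-0.01/p$, every block satisfies

$$|G\boldsymbol\epsilon|\le\sqrt{k_G}+\tau,\qquad\max_{k\ne j}|\Pi_kG\boldsymbol\epsilon|\le2\delta\tau,\tag{A.10}$$

$$|b+G\boldsymbol\epsilon|^2\ge|b|^2-2\tau|b|+k_G-2\tau\sqrt{k_G}.\tag{A.11}$$

Call $(j,0)$ active if $f_j$ is linear, and call all four blocks active if $f_j$ is nonlinear. Let $\hat h$ minimize the criterion over the active blocks. Then $GR\in\mathcal C$ on each of them.

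**Inactive blocks.** Note that $\tau/(4s)=8\delta\tau$. On an active block, (A.8), (A.10) and the second constraint in (2.5) give

$$|\Pi_kG\Delta_j|\le8\delta\tau+2\delta\tau+\delta N\qquad(k\ne j).$$

On an inactive block $G\Delta_j=0$. By (A.9), $N\le\tau+(10\tau+N)/8$, so $N<3\tau$. On an inactive block we therefore have

$$|GR|\le\sqrt{k_G}+4\tau,\qquad\max_{k\ne j}|\Pi_kGR|\le5\delta\tau.$$

So $GR$ is interior to $\mathcal C$, and $\hat h$ is the unique solution.

**Estimation.** On an active block, let $y=G(\mathbf f_j+\boldsymbol\epsilon+\nu_j)=GR+G\hat h_j$. Optimality says that $GR$ is the projection of $y$ onto $\mathcal C$. As $G\boldsymbol\epsilon\in\mathcal C$, we get $|G\hat h_j|\le|b|+N$. Together with (A.8), this gives

$$|G\Delta_j|\le\min\{2\sqrt{k_G}+6\tau,\ 2|b|\}+N.$$

For $l=0,1$ use the first bound, with $k_G\le Cr_E^{-1/d}\le Cnr_E^2$. For $l=2,3$ use the second, with $|b|\le\alpha\sqrt nr_E$. Thus

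$$|\Delta_j|\le C\sqrt nr_E+4N.\tag{A.12}$$

For linear $f_j$ the first bound gives $|\Delta_j|\le2+9\tau$. The stated rates follow from Lemma 1, after approximating $f_j$ within $\alpha r_L$ by a spline in $S_m$. In particular, a linear component is not estimated as zero when $\rho_L\ge Cr_L$.

**Nonlinear components.** By (A.7) with $\rho=r_N$, one of the blocks $l=1,2$ has $|b|\ge\sqrt n\rho_N/5$. If $G\hat h_j=0$ on this block, then $y\in\mathcal C$ and $|b+G\boldsymbol\epsilon|\le\sqrt{k_G}+8\tau$. By (A.11),

$$|b|^2-2\tau|b|\le18\tau\sqrt{k_G}+64\tau^2\le Cnr_N^2.$$

The last step uses $k_G\le Cr_N^{-1/d}$ and the definition of $r_N$. This inequality is impossible when $\rho_N/r_N$ exceeds a large constant. So $\hat f_j$ is nonlinear.

**Deleting the second constraint.** That constraint was needed only to prove $N<3\tau$, and (A.12) holds without it. By (A.9) and Lemma 1,

$$N\le\tau+\tfrac43s(\eta+\kappa)(C\sqrt nr_E+4N)\le\tau+C\tau\Big(\frac{\eta r_E}{r_L}+mr_E\Big)+\frac N8.$$

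Since $r_E\le Cr_L^{2d/(2d+1)}$ and $d\ge3/2$, we have $mr_E\le Cr_L^{1/12}$. So $N<3\tau$ again holds when $\eta r_E/r_L$ and $\log p/n$ are small. The rest of the proof is unchanged. ∎

### A.7. Proofs of the corollaries

The estimators in Theorems 2 and 3 use $m\le Cn^{1/(2d)}\le Cn^{1/3}$, which is within the stated range for large $n$. This proves both sufficiency claims.

For necessity in Corollary 1, write $\rho=\min(\rho_L,\rho_N)$. Proposition 1 gives $n\rho^2\ge c\log p$. If $\rho_N\ge n^{-d/(2d+1)}$, then (2.2) gives $n\rho^2\ge(c\eta)^2\rho_N^{-1/d}$. Otherwise it gives $\rho_N\ge\rho\ge c\eta n^{-d/(2d+1)}$, and so $n\rho^2\ge(c\eta)^{2+1/d}\rho_N^{-1/d}$.

For necessity in Corollary 2, there is nothing to prove if $r_E=r_L$, because $\eta<1$. Otherwise $r_N\le r_E=n^{-d/(2d+1)}$, and $Mr_N\le n^{-1/4}$ for large $n$. Then (2.2) gives $Mr_L\ge c\eta M^{-1/(2d)}r_E$. ∎
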